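# Long-time spiking precision grows more slowly than any power of size in two models of noisy regular trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A strongly coupled tree of $N$ noisy elements acts like one element whose noise intensity is reduced in proportion to $1/N$. We ask whether this gain survives when the tree grows and its links stay the same. We prove that it does not, in two models on regular trees with independent noise at the peripheral nodes. The first consists of phase oscillators with coupling function $(e^{\lambda\theta}-1)/\lambda$, $\lambda>0$, and a non-negative peripheral input. For every fixed coupling strength and noise intensity, the phase diffusion coefficient of the central node is $N^{-o(1)}$, and the long-time discriminability of constant stimuli improves by at most $N^{o(1)}$. In the second model, peripheral nodes fire after i.i.d. non-constant intervals of finite variance and reset one another through delayed spikes. For every fixed positive delay, the long-time variance per spike of the central node is at least $N^{-o(1)}$. In the phase model the $1/N$ law does hold if the coupling grows faster than $\log N$, or if the input is negative and the noise is weak. Conductance-based nodal models are not covered.

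## Introduction

Coupled noisy oscillators can keep better time than any one of them. The usual law for $N$ synchronized units is that the phase diffusion coefficient falls as $1/N$ [1–3]. Linear theory explains this law, and also its failure in asymmetric networks where a few nodes have most of the influence [2,4].

Kromer, Khaledi-Nasab, Schimansky-Geier and Neiman [5] studied this effect in sensory neurons with branched myelinated terminals. Their model is a regular tree of $N$ nodes, whose $N_p$ peripheral nodes receive a constant input $I$ and independent noises of intensity $D$. For strong coupling they reduced the tree to a single node with

$$I_{\rm eff}=\frac{N_p}{N}\,I,\qquad D_{\rm eff}=\frac{N_p}{N^2}\,D. \tag{1}$$

They concluded that an oscillatory tree fires more coherently, and discriminates stimuli better, as generations are added. The reduction was later extended to random trees [6]. It sends the coupling to infinity for a given tree, whereas adding generations does not strengthen the links. The gain that branching can ultimately deliver is therefore a question about the opposite order of limits. Linearization suggests that the order is immaterial, because all peripheral nodes have equal weight by symmetry.

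Here we show that the order of limits changes the scaling exponent from one to zero. We treat a reduced model for each of two mechanisms proposed for such neurons: synchronization, described by phase oscillators with exponential coupling, and competition between spike initiation sites [7–9], described by a resetting rule with delays. In both, at fixed parameters and under the assumptions of Theorems 1 and 2, the most advanced peripheral node retains an influence of size $N^{-o(1)}$ on the future of the whole tree.

The two models are a directed polymer and a first-passage problem on a finite tree. The closest known phenomenon is the logarithmically slow decay of front diffusion in mean-field systems [10], computed exactly for solvable models on the complete graph [11,12]. Polymers on infinite trees, including the tree seen from its periphery, were studied in [13]. We know of no earlier subpolynomial bound for noisy networks of bounded degree in which all noise sources are equivalent. Our proof adapts the counting of rare favorable sites used by Junk [14] and by Junk and Lacoin [15] on $\mathbb Z^d$, together with the fractional-moment bound of Comets and Vargas [16]. The new steps are to bound the cost of rare advances by a geometric exponent of the tree, and to turn this bound into a lower bound on the variance.

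## Model and Methods

The tree has branching $d\ge2$, $G\ge1$ generations and central node $0$. The set $\mathcal P$ of peripheral nodes has size $N_p=d^G$, and $R=N_p/N\ge1/2$. The letters $p,q$ always denote peripheral nodes. We write $|x-y|$ for the graph distance and $\rho(x)$ for the height of $x$ above $\mathcal P$. The branch of height $h$ containing $p$ is $\mathcal T_h=\mathcal T_h(p)$.

### Phase Model

The real-valued phases start from zero and obey

$$\mathrm d\theta_x=\Big[\omega+\kappa\sum_{y\sim x}\Gamma(\theta_y-\theta_x)\Big]\mathrm dt+\mathbf 1_{\mathcal P}(x)\big[I\,\mathrm dt+\sqrt{2D}\,\mathrm dB_x\big],\qquad \Gamma(\theta)=\frac{e^{\lambda\theta}-1}{\lambda}. \tag{2}$$

The $B_p$ are independent Brownian motions, and $\omega,\kappa,D,\lambda>0$. This coupling is a standard description of nonisochronous oscillators without phase slips [17,18]. For $\lambda>0$, an advanced node pulls its neighbor forward more strongly than the neighbor holds it back.

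In the linear case $\lambda=0$, the mean phase is a Brownian motion with drift $\omega+I_{\rm eff}$ and diffusion coefficient $D_{\rm eff}$. Thus (1) is exact in that case.

### Resetting Model

A peripheral node fires a random time after it was last active, unless a spike from elsewhere invades and resets it first. Spikes travel in both directions, take time $\tau$ per link, and annihilate on collision. Accordingly, the time of the $n$th spike at node $x$ is defined by

$$t_x(n+1)=\min_{p\in\mathcal P}\big\{t_p(n)+\xi_p(n)+\tau|p-x|\big\},\qquad t_p(0)=0. \tag{3}$$

The intervals $\xi_p(n)$ are i.i.d., positive, non-constant and of finite variance. They may come from any renewal model of a node that meets these conditions, excitable or oscillatory.

### Variability and Signal Detection

We measure the long-time variability of the central node by

$$\underline D_G=\liminf_{T\to\infty}\frac{\operatorname{Var}\theta_0(T)}{2T},\qquad \overline D_G=\limsup_{T\to\infty}\frac{\operatorname{Var}\theta_0(T)}{2T},\qquad \Theta_G=\liminf_{n\to\infty}\frac{\operatorname{Var}t_0(n)}{n}.$$

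Unlike the coefficient of variation of a single interval, these quantities include serial correlations. In the phase model, let $\mu_T$ and $\sigma_T$ be the mean and standard deviation of the spike count $\lfloor\theta_0(T)/2\pi\rfloor$. As in [5], the discriminability is

$$d'=2\,\frac{|\mu_T(I+\Delta I)-\mu_T(I)|}{\sigma_T(I+\Delta I)+\sigma_T(I)}.$$

Constants $c,C>0$ may depend on the model parameters and on chosen exponents, but not on $G$, $h$ or time. We put $\|z\|_\gamma=(\sum_{p}z(p)^\gamma)^{1/\gamma}$ and $\|z\|_\infty=\max_p z(p)$, always over $\mathcal P$.

## Results

### Loss of Size Scaling in Large Trees

**Theorem 1.** *In the phase model, fix $d\ge2$, $\kappa,\lambda,D>0$ and $I\ge0$. For every $\varepsilon>0$ and all sufficiently large $G$,*

$$N^{-\varepsilon}\le\underline D_G\le\overline D_G\le D.$$

**Theorem 2.** *In the resetting model, fix $d\ge2$, $\tau>0$, and the law of the positive, non-constant, finite-variance intervals. For every $\varepsilon>0$ and all sufficiently large $G$, we have $\Theta_G\ge N^{-\varepsilon}$.*

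Theorem 1 holds however strong the coupling and however weak the noise. Theorem 2 holds however short the delay. For comparison, let $\xi$ be a dead time plus an exponential variable of rate one. Then $\tau=0$ gives $\Theta_G=N_p^{-2}$.

The next result shows that neither the fixed coupling nor the sign condition can be dropped from Theorem 1. It is proved in the Supplementary Material.

**Theorem 3.** *Consider the phase model with $d$ and $\lambda>0$ fixed.*

*(a) Fix $D>0$ and $I\ge0$. If $\kappa/G\to\infty$, then $\underline D_G/D_{\rm eff}$ and $\overline D_G/D_{\rm eff}$ tend to $1$.*

*(b) Fix $\kappa>0$ and $I<0$. If $D$ is sufficiently small, then $\overline D_G\le2D/N_p$ for all $G$.*

We now prove Theorems 1 and 2 together.

### Representation by Paths

In the phase model, put $b=\lambda I$, $\beta=\lambda\sqrt{2D}$ and $a=b+\beta^2/2$. Let $\Delta$ be the graph Laplacian. By Itô's formula, $z_t(x)=e^{\lambda(\theta_x(t)-\omega t)}$ solves

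$$\mathrm dz=Hz\,\mathrm dt+\beta\mathbf 1_{\mathcal P}\,z\,\mathrm dB,\qquad H=\kappa\Delta+a\mathbf 1_{\mathcal P}.$$

Let $Y$ be the random walk with generator $\kappa\Delta$, with expectation $\mathbf E$. The Feynman–Kac formula gives $z_t(y)=\sum_xZ_{0,t}(x,y)$, where

$$Z_{s,t}(x,y)=\mathbf E\Big[\exp\Big(\sum_p\int_s^t\mathbf 1_{\{Y_r=p\}}\big(b\,\mathrm dr+\beta\,\mathrm dB_p(r)\big)\Big);\,Y_t=y\;\Big|\;Y_s=x\Big].$$

In the resetting model, times are integers and paths are sequences in $\mathcal P$. There $z_n(q):=e^{-t_q(n)}=\max_pZ_{0,n}(p,q)$, where

$$Z_{m,n}(p,q)=\max_{p_m=p,\dots,p_n=q}\exp\Big(-\sum_{k=m}^{n-1}\big[\xi_{p_k}(k)+\tau|p_k-p_{k+1}|\big]\Big).$$

Call $\gamma>0$ *admissible* if $\gamma\le1$ in the phase model. In the resetting model every $\gamma>0$ is admissible. For $s\le t\le u$, every $y$ and admissible $\gamma$,

$$Z_{s,t}(x,y)^\gamma Z_{t,u}(y,x')^\gamma\le Z_{s,u}(x,x')^\gamma\le\sum_{y'}Z_{s,t}(x,y')^\gamma Z_{t,u}(y',x')^\gamma. \tag{4}$$

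Kernels over disjoint time intervals are independent. Their law is invariant under time shifts and tree automorphisms.

Let $Z^h$ be the kernel restricted to paths that stay in one branch of height $h$. For $h=G$ in the phase model, we also kill the walk at rate $\kappa$ at the central node, as if that node had a parent. Then $Z^h\le Z^{h+1}\le Z$, and $Z^h$ satisfies (4). It depends only on the inputs to its branch, and its law does not depend on $G\ge h$.

By superadditivity, $f_G=\lim_t t^{-1}\mathbb E\log Z_{0,t}(x,x)$ exists. Adding one time unit at each end of a path shows that the smallest and largest entries of $Z_{0,t}$ give the same limit. In the phase model, let $\Lambda(v)$ be the top eigenvalue of $\kappa\Delta+v\mathbf 1_{\mathcal P}$. Jensen's inequality gives

$$0\le bR\le f_G\le\Lambda(a)\le a.$$

In the resetting model, $-\mathbb E\xi\le f_G\le0$. Define

$$f=\limsup_{G\to\infty}f_G,\qquad W_{s,t}=e^{-f(t-s)}Z_{s,t},\qquad W_n=W_{0,n},$$

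and likewise $W^h$.

Finally, we introduce the attenuation $\zeta$ per link. In the resetting model, $\zeta=e^{-\tau}$. In the phase model, put $g=\kappa(\sqrt d-1)^2$. For $u>-g$, let $\zeta(u)\in(0,d^{-1/2})$ solve

$$\kappa\big(d\zeta+\zeta^{-1}-d-1\big)=u,$$

and set $\zeta=\zeta(f)\le1/d$. In both models, define $\gamma_0$ by

$$d\,\zeta^{2\gamma_0}=1. \tag{5}$$

This exponent balances the $d^j$ peripheral nodes of a branch against the attenuation $\zeta^{2j}$ across it. In the phase model, $\gamma_0\le1/2$.

### Cost of Bursts

A burst is an event in which a path advances faster than the rate $f$. Put

$$M^h_s=\max_{1\le n\le s}\max_qW^h_n(p,q).$$

Call $\gamma>0$ *attainable* if $\mathbb P(M^h_s\ge u)\ge u^{-\gamma}$ for some integers $h,s$ and some $u>1$. Let $\gamma_*$ be the infimum of the attainable exponents. Every $\gamma>\gamma_*$ is attainable. By definition,

$$\mathbb P(M^h_s\ge v)\le v^{-\gamma}\qquad\text{for all }h,s,\ v>0,\ 0<\gamma<\gamma_*. \tag{6}$$

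Suppose $\gamma_1$ is attainable with parameters $h_0,s,u$. Restart at the first time, and at a node, where the level $u$ is reached. Iteration with (4) gives $\mathbb P(M^{h_0}_{ks}\ge u^k)\ge u^{-k\gamma_1}$. Hence for every $v\ge1$ there is an integer $L(v)\le C(1+\log v)$ with

$$\mathbb P\big(M^{h_0}_{L(v)}\ge v\big)\ge c\,v^{-\gamma_1}. \tag{7}$$

We will bound from both sides the quantity

$$\chi_h(\gamma)=\sum_{n=0}^{d^h}\sum_q\mathbb E\,W^h_n(p,q)^\gamma.$$

The following lemma collects the estimates that depend on the model. It is proved in the Supplementary Material.

**Lemma 4.** *Under the assumptions of Theorem 1 or Theorem 2:*

*(a) There are integers $1\le L_j\le Cj$ such that*

$$\mathbb E\log\min_{q\in\mathcal T_j(p)}W^j_{L_j}(p,q)\ge-\gamma_0^{-1}\log d^j-o(j).$$

*In the phase model, also $L_j\ge cj$.*

*(b) In the phase model, $\gamma_*\le1$. In the resetting model, $\mathbb P(\xi<-f)>0$ and $\gamma_*<\infty$.*

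*(c) For each admissible $\gamma_->\gamma_0$ there is $K>1$ such that every admissible $\gamma\ge\gamma_-$ satisfies $\chi_h(\gamma)\ge cK^h$.*

The upper bound rests on the following idea. If many sites were advanced, one of them would probably launch a burst, in conflict with (6).

**Lemma 5.** *If $0<\gamma<\gamma_*<\gamma_1$, then $\chi_h(\gamma)\le Ch\,d^{2h(1-\gamma/\gamma_1)}$ for large $h$.*

*Proof.* There are $V=(d^h+1)d^h$ sites $i=(n,q)$ in the sum. Put $U=(cV)^{1/\gamma_1}$, with $c$ from (7). Let $E_i$ be the event in (7) with level $U$, started from site $i$. Its probability $\eta$ is at least $1/V$. For $v>0$, let $A_i=\{W^h_n(p,q)\ge v\}$.

Divide the sites into $L(U)d^{h_0}\le Ch$ classes, according to $n$ modulo $L(U)$ and the position of $q$ within its branch of height $h_0$. Within a class, the events $E_i$ use disjoint inputs. If $i\ne j$ belong to one class and $j$ is not earlier than $i$, then $A_i,E_i,E_j$ are independent.

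Summing over one class, put $J=\sum_i\mathbf 1_{A_i\cap E_i}$. Then

$$\mathbb EJ=\eta\sum_i\mathbb P(A_i),\qquad \mathbb EJ^2\le(1+2V\eta)\,\mathbb EJ.$$

The Cauchy–Schwarz inequality gives $\mathbb P(J>0)\ge\sum_i\mathbb P(A_i)/(3V)$.

On $\{J>0\}$, concatenation of paths gives $M^h_s\ge vU$ with $s=d^h+L(U)$. Apply (6) with an exponent $\gamma_2\in(\gamma,\gamma_*)$ and add up the classes:

$$\sum_{\text{all }i}\mathbb P(A_i)\le ChV\min\{1,(vU)^{-\gamma_2}\}.$$

Integration against $\gamma v^{\gamma-1}\mathrm dv$ yields $\chi_h(\gamma)\le ChVU^{-\gamma}\le ChV^{1-\gamma/\gamma_1}$. ∎

**Proposition 6.** *Every $\gamma>\gamma_0$ is attainable.*

*Proof.* Suppose $\gamma_*>\gamma_0$. By Lemma 4(b), $\gamma_*$ is finite and all smaller exponents are admissible. Fix $\gamma_-\in(\gamma_0,\gamma_*)$ and take $K$ from Lemma 4(c). Choose $\gamma_-\le\gamma<\gamma_*<\gamma_1$ with $d^{2(1-\gamma/\gamma_1)}<K$. Then Lemmas 4(c) and 5 contradict each other for large $h$. ∎

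### The Leading Peripheral Node

Proposition 6 implies that a large group of lagging nodes soon produces a far advanced one.

**Lemma 7.** *Let $\gamma>\gamma_0$.*

*(a) There are $h_0$ and integers $n_m\le C(1+\log m)$ such that, for $G\ge h_0$ and every $A\subset\mathcal P$ of size $m$,*

$$\mathbb E\log\max_{p\in A}\max_qW^{h_0}_{n_m}(p,q)\ge\gamma^{-1}\log m-C.$$

*(b) For each $\varepsilon>0$, all large $G$ and all integers $n\ge0$,*

$$\mathbb E\log\max_qW_n(p,q)\ge-\varepsilon n-C_\varepsilon.$$

*(c) There is an integer $L\le CG$ such that, uniformly over positive vectors $z$,*

$$\mathbb E\log\max_{p,q}z(p)W_L(p,q)\ge\log\|z\|_\gamma-o(G).$$

*The same holds with $z(q)$ in place of $z(p)$.*

*Proof.* (a) Apply (7) with $\gamma_1\in(\gamma_0,\gamma)$ and $v=m^{1/\gamma}$. For some deterministic $n_m\le L(v)$,

$$\mathbb P\big(\max_qW^{h_0}_{n_m}(p,q)\ge v\big)\ge cv^{-\gamma_1}/L(v).$$

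The set $A$ meets at least $md^{-h_0}$ independent branches. The probability that all of them fail is at most

$$\delta_m=\exp\big[-cm^{1-\gamma_1/\gamma}/(1+\log m)\big].$$

On failure, use a path that stays at one node of $A$. Its log-weight has $L^2$ norm at most $Cn_m$. The expectation is therefore at least $(1-\delta_m)\log v-Cn_m\sqrt{\delta_m}\ge\log v-C$.

(b) Take $\gamma'\in(\gamma_0,2\gamma_0)$. First spread over $\mathcal T_j$ by Lemma 4(a). Then apply part (a), with exponent $\gamma'$, to all its peripheral nodes. Over the total time $l=L_j+n_{d^j}$,

$$\mathbb E\log\max_qW^j_l(p,q)\ge-\big(1/\gamma_0-1/\gamma'\big)\log d^j-o(j).$$

For large $j$ we have $l\ge cj$, with $c$ independent of $\gamma'$. In the phase model this is part of Lemma 4(a). In the resetting model it follows from part (a) and the bound $W_n\le e^{n\mathbb E\xi}$.

Choose $\gamma'$ close to $\gamma_0$, and then $j$ large, so that the right side is at least $-\varepsilon l$. Repeat this block, each time starting from the maximizing node. Stay at one node for the remaining time, which is less than $l$.

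(c) Order the values of $z$ as $z^{(1)}\ge z^{(2)}\ge\cdots$, and choose $m$ to maximize $m(z^{(m)})^\gamma$. Then

$$\|z\|_\gamma^\gamma\le(1+\log N_p)\,m\,(z^{(m)})^\gamma.$$

Put $L=\max_{k\le N_p}n_k$. Apply (a) to the $m$ largest entries, and then (b) for the time $L-n_m$. The total loss is at most $C\log G+\varepsilon L+C_\varepsilon$ for every $\varepsilon>0$. Hence it is $o(G)$.

In the phase model, time reversal shows that $W_L$ and its transpose have the same law. In the resetting model this is true of the smaller kernel defined by requiring $p_{L-1}=p_L$. That requirement does not change $\max_{p,q}z(p)W_L(p,q)$. The last assertion follows in both cases. ∎

Fix a horizon $T$. Define $Q_s(x)=Z_{s,T}(x,0)$ in the phase model, and $Q_s(p)=\max_qZ_{s,T}(p,q)$ in the resetting model. The vector $z_s$ depends on the inputs before time $s$, and $Q_s$ on those after it.

The *leader* $p_s$ is the peripheral node that maximizes $z_s$, with ties broken by a fixed rule. Its deficit in the contribution to the output at time $T$ is

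$$X_s=\log\frac{\|z_sQ_s\|_\gamma}{z_s(p_s)Q_s(p_s)}\ge0.$$

Write $\operatorname{av}_s$ for the average over $s\in[s_0,T-s_0]$, where $s_0$ is large enough but independent of $T$.

**Proposition 8.** *For every $\varepsilon>0$ there is an admissible $\gamma$ such that, for all large $G$,*

$$\limsup_{T\to\infty}\operatorname{av}_s\mathbb EX_s\le\varepsilon G.$$

*Proof.* Let $\gamma>\gamma_0$ be admissible. By symmetry, $Q_s(p)^\gamma/\|Q_s\|_\gamma^\gamma$ has mean $1/N_p$. Independence and Jensen's inequality give

$$\mathbb E\log\|z_sQ_s\|_\gamma\le\mathbb E\log\|z_s\|_\gamma+\mathbb E\log\|Q_s\|_\gamma-\gamma^{-1}\log N_p.$$

Put

$$A(s)=\mathbb E\log\|z_s\|_\infty-fs,\qquad A^*(s)=\mathbb E\log\|Q_s\|_\infty-f(T-s).$$

Lemma 7(c) gives

$$\mathbb E\log\|z_s\|_\gamma\le A(s+L)+fs+o(G),\qquad \mathbb E\log\|Q_s\|_\gamma\le A^*(s-L)+f(T-s)+o(G).$$

Next, use Lemma 4(a) with $j=G$ to travel from $p_s$ to the peripheral node that maximizes $Q_{s+L_G}$. This gives

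$$\mathbb E\log Q_s(p_s)\ge A^*(s+L_G)+f(T-s)-\gamma_0^{-1}\log N_p-o(G).$$

The error terms are uniform in $s$ and $T$. Combining the bounds,

$$\mathbb EX_s\le A(s+L)-A(s)+A^*(s-L)-A^*(s+L_G)+\big(\gamma_0^{-1}-\gamma^{-1}\big)\log N_p+o(G).$$

The first four terms telescope, and their average tends to $(f_G-f)(2L+L_G)$ as $T\to\infty$. By the definition of $f$, this is at most $o(G)$. It remains to take $\gamma$ close to $\gamma_0$. ∎

### Variability of the Central Node

*Proof of Theorem 1.* Let $F=\log z_T(0)=\lambda(\theta_0(T)-\omega T)$, and define the probability vector

$$\pi_s(x)=z_s(x)Q_s(x)/z_T(0).$$

The Malliavin derivative of $F$ with respect to $B_p$ at time $s$ is $\beta\pi_s(p)$. The Clark–Ocone formula [19] expresses $F-\mathbb EF$ as the Itô integral of the conditional expectation of this derivative, given the past $\mathcal F_s$. It was used similarly for the KPZ equation in [20]. Here it gives

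$$\operatorname{Var}\theta_0(T)=2D\int_0^T\sum_p\mathbb E\Big[\mathbb E\big(\pi_s(p)\mid\mathcal F_s\big)^2\Big]\mathrm ds. \tag{8}$$

In particular, $\overline D_G\le D$. Since $p_s$ is $\mathcal F_s$-measurable, the integrand is at least $(\mathbb E\pi_s(p_s))^2$.

We next show that $\pi_s$ puts enough mass on $\mathcal P$. By Jensen's inequality, lowering $b$ by $k>0$ lowers $F$ by at most $k\int_0^T\pi_s(\mathcal P)\,\mathrm ds$. Therefore

$$\ell:=\liminf_{T\to\infty}\operatorname{av}_s\mathbb E\pi_s(\mathcal P)\ge\frac{f_G-\Lambda(a-k)}{k}. \tag{9}$$

The function $w(x)=d^{\rho(x)/2}$ satisfies

$$\kappa\Delta w\le-gw\ \text{ off }\mathcal P,\qquad \kappa\Delta w=\kappa(\sqrt d-1)w\ \text{ on }\mathcal P. \tag{10}$$

Thus $\Lambda(-\kappa(d-\sqrt d))\le-g$. Taking $k=a+\kappa(d-\sqrt d)$ in (9) gives $\ell\ge c_0:=g/k$, uniformly in $G$.

Let $0<\varepsilon<c_0$, and apply Proposition 8 with $\varepsilon^2$. Since $\gamma\le1$, we have $\pi_s(p_s)\ge\pi_s(\mathcal P)e^{-X_s}$. Markov's inequality yields

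$$\mathbb E\pi_s(p_s)\ge e^{-\varepsilon G}\Big[\mathbb E\pi_s(\mathcal P)-\frac{\mathbb EX_s}{\varepsilon G}\Big].$$

Averaging over $s$ and using (8), we obtain

$$\underline D_G\ge D(c_0-\varepsilon)^2e^{-2\varepsilon G}$$

for large $G$. Since $N\ge2^G$ and $\varepsilon$ is arbitrarily small, the theorem follows. ∎

*Proof of Theorem 2.* For every $s$,

$$F:=\tau G-t_0(T)=\log\max_pz_s(p)Q_s(p).$$

By Lemma 4(b), there is $c_1>0$ with $\eta=\mathbb P(\xi\le-f-c_1)>0$. Put $k=\lceil2(\varepsilon G+1)/c_1\rceil$ and

$$E_s=\{\xi_{p_s}(n)\le-f-c_1\ \text{ for }s\le n<s+k\}.$$

This event has probability $\eta^k$ and is independent of the inputs before time $s$. On $E_s$, the path that stays at $p_s$ for $k$ steps gives

$$F\ge\log z_s(p_s)+k(f+c_1)+\log Q_{s+k}(p_s).$$

On the other hand, $F\le X_s+\log z_s(p_s)+\log Q_s(p_s)$ always. By independence and symmetry, for any fixed $p$,

$$\delta_s:=\mathbb E(F\mid E_s)-\mathbb EF\ge k(f+c_1)-\mathbb EX_s-\mathbb E\log Q_s(p)+\mathbb E\log Q_{s+k}(p).$$

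Proposition 8 and telescoping give, for large $G$,

$$\liminf_{T\to\infty}\operatorname{av}_s\delta_s\ge k(c_1+f-f_G)-\varepsilon G\ge1.$$

Within each residue class of $s$ modulo $k$, the events $E_s$ are independent. Bessel's inequality therefore gives $\operatorname{Var}F\ge\eta^k\sum_s\delta_s^2$, with the sum taken over one class. Adding the $k$ classes, we find $\Theta_G\ge\eta^k/k$. Since $c_1$ and $\eta$ do not depend on $\varepsilon$, the theorem follows. ∎

### Signal Detection

The scaling (1) predicts $d'/\sqrt T\to\Delta I\sqrt{N_p/(2D)}$ for the phase model. At fixed coupling, this gain is lost.

**Corollary 9.** *Under the assumptions of Theorem 1, for every $\varepsilon>0$, all large $G$ and every $\Delta I>0$,*

$$\limsup_{T\to\infty}\frac{d'}{\sqrt T}\le\Delta I\,N^{\varepsilon}.$$

*Proof.* By the path formula, raising $I$ by $\Delta I$ raises $\theta_0(T)$ by an amount between $0$ and $T\Delta I$. The spike count differs from $\theta_0(T)/2\pi$ by at most one. The upper limit is therefore at most $\Delta I\sqrt{2/\underline D_G}$, and Theorem 1 applies. ∎

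## Conclusion

In both models, a regular tree with fixed links cannot improve the long-time precision of its central node by any power of its size. For the phase model this requires non-negative input, and for the resetting model a positive delay. The cause is the same in both. Rare advances are frequent enough to offset the attenuation across the tree, so the output remains sensitive to the leading peripheral node.

Theorem 3(a) confirms the scaling (1) in the phase model whenever the coupling is large compared with the number of generations. Our results therefore do not conflict with the simulations of small, strongly coupled trees in [5]. They limit how far that scaling can be extrapolated.

The proofs give the exponent, but neither the subpolynomial rate nor the size at which it sets in. They also rely on the path representation (4). The corresponding statements for periodic coupling functions and for Hodgkin–Huxley-type nodes remain open.

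## Supplementary Material

### Common Step for Lemma 4(c)

With $w=d^{\rho/2}$, put

$$S_n=\max_x\frac1{w(x)}\sum_y\mathbb E\big[W_n(x,y)^\gamma\big]w(y),\qquad s_n=\sum_q\mathbb E\,W_n(p,q)^\gamma,\qquad \Sigma=\sum_{n=0}^{d^h}S_n.$$

In the resetting model, $x$ and $y$ range over $\mathcal P$, so $S_n=s_n$.

By (4), $S_n$ is submultiplicative. Jensen's inequality then gives $S_n\ge e^{\gamma(f_G-f)n}$. For a given $h$, choose $G>h$ with $f_G\ge f-1/(\gamma d^h)$. Then $d^h/e\le\Sigma<\infty$.

It suffices to prove, for some $K\in(1,d]$ that depends on $\gamma_-$ but not on $\gamma$, that

$$\Sigma\le C\chi_h(\gamma)\,\big(1+K^{-h}\Sigma\big). \tag{11}$$

Indeed, (11) implies $\chi_h(\gamma)\ge c\min\{\Sigma,K^h\}\ge cK^h$.

We split each path at the step during which it first leaves $\mathcal T_h(p)$, in the manner of the Simon inequality [21]. For $x\in\mathcal T_h$, let $\widetilde W(x,y)$ be the part of $W_1(x,y)$ due to paths that leave $\mathcal T_h$. Independence gives

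$$\sum_{n\le d^h}s_n\le\chi_h(\gamma)+\Sigma\sum_{m\le d^h}\sum_{x\in\mathcal T_h}\mathbb E\big[W^h_m(p,x)^\gamma\big]\sum_y\mathbb E\big[\widetilde W(x,y)^\gamma\big]w(y). \tag{12}$$

### Proof of Lemma 4 for the Resetting Model

(a) Take $L_j=1$. The expectation equals $-\mathbb E\xi-f-2\tau j$, and $2\tau=\gamma_0^{-1}\log d$.

(b) Let $\xi_{\min}$ be the essential infimum of $\xi$. For $\gamma>\gamma_0$, inequality (4) and Jensen's inequality give

$$e^{\gamma(f_G+\xi_{\min})}\le\mathbb Ee^{-\gamma(\xi-\xi_{\min})}\sum_{j\ge0}(de^{-2\gamma\tau})^j.$$

The right side does not depend on $G$. As $\gamma\to\infty$, it tends to $\mathbb P(\xi=\xi_{\min})<1$. Thus $-f>\xi_{\min}$. Consequently $W^0_1(p,p)=e^{-\xi-f}$ exceeds some $u>1$ with positive probability, and $\gamma_*<\infty$.

(c) The last sum in (12) is at most $C(de^{-2\gamma\tau})^h$. This proves (11) with $K=\min\{d,e^{2\gamma_-\tau}/d\}$. ∎

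### Proof of Lemma 4 for the Phase Model

Write $p'$ for the parent of $p$.

**Part (a).** Inside $\mathcal T_j\setminus\mathcal P$, the height of the walk increases at rate $\kappa$ and decreases at rate $\kappa d$. Tilt these rates to $\kappa/\zeta$ and $\kappa d\zeta$. On a height path from $1$ to $j$ of duration $t$, the original law has density $\zeta^{j-1}e^{ft}$ with respect to the tilted law.

The tilted chain has positive drift. With probability at least $c$, it first reaches $j$ at a time in $[cj,Cj]$, without visiting $0$, and then stays there for one time unit. Hence, for some integer $t\in[cj,Cj+1]$, the confined paths that go from $p'$ to the top of $\mathcal T_j$ in time $t$ and avoid $\mathcal P$ have total $W$-weight at least $c\zeta^j/j$. By symmetry, the same bound holds from the top to any $q'$.

Put $L_j=2t+2$. Use the first time unit to jump from $p$ to $p'$, and the last to jump from $q'$ to $q$. The first step has expected log-weight at least $-C$. The last has log-weight at least

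$$-C-\beta\sup_{L_j-1\le r\le L_j}|B_q(L_j)-B_q(r)|.$$

The expected minimum of this over the $d^j$ nodes $q$ is at least $-C\sqrt j$. The total is at least $2j\log\zeta-C\sqrt j$, which proves (a) by (5).

**Part (b).** Since $a>0$, we have $\alpha:=\kappa d/(\kappa d+a)<1$. Put $\psi=\alpha^\rho$ and $\Lambda_\infty=a(1-\alpha/d)>0$. Direct substitution gives $H\psi=\Lambda_\infty\psi$, except at the central node, where $H\psi=a\psi$.

Let $e_G=(a/g)\alpha^Gd^{-G/2}$. By (10),

$$H(\psi+e_Gw)\le(\Lambda_\infty+Ce_G)(\psi+e_Gw).$$

Therefore $\Lambda(a)\le\Lambda_\infty+Ce_G$, and $f\le\Lambda_\infty$.

Suppose $\gamma_*>1$, and choose $\gamma\in(1,\gamma_*)$. By (6), applied with a slightly larger exponent, $\sup_n\mathbb E\,W^h_n(p,p)^\gamma<\infty$. Give the $d^h$ Brownian motions of $\mathcal T_h$ a drift $\delta>0$ during $[0,n]$. By the Cameron–Martin formula and Hölder's inequality, the new mean of $W^h_n(p,p)$ is at most

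$$C\exp\Big(\frac{n\,\delta^2d^h}{2(\gamma-1)}\Big).$$

This mean grows at rate $\Lambda^h-f$, where $\Lambda^h$ is the top eigenvalue of $H+\beta\delta\mathbf 1_{\mathcal P}$ restricted to $\mathcal T_h$. On $\mathcal T_h$ we have $d^h\le\sum\psi^2\le2d^h$. The Rayleigh quotient of $\psi$ thus gives

$$\Lambda^h\ge\Lambda_\infty-\kappa\alpha^{2h}d^{-h}+\beta\delta/2.$$

With $\delta=\beta(\gamma-1)d^{-h}/2$, we conclude that

$$f\ge\Lambda_\infty+d^{-h}\big[\beta^2(\gamma-1)/8-\kappa\alpha^{2h}\big].$$

For large $h$, this contradicts $f\le\Lambda_\infty$.

**Part (c).** Choose $u\in(-g,f)$ so close to $f$ that $\varrho:=\zeta(u)^{\gamma_-}<d^{-1/2}$. Choose $K\in(1,d]$ with $K\sqrt d\,\varrho<1$. At most $d^j$ nodes are reached from $x$ by going up $i$ links and then down $j$ links. Summing over $i$ and $j$ gives

$$\sum_y\varrho^{|x-y|}\vartheta^{\rho(y)}\le C\vartheta^{\rho(x)}\qquad\text{for }\vartheta\in\{\sqrt d,\ K\sqrt d\}. \tag{13}$$

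*Paths that avoid the periphery.* Let $k_t$ be the symmetric transition kernel of the walk killed on $\mathcal P$. We claim that

$$k_t(x,y)\le e^{ut}\zeta(u)^{|x-y|}. \tag{14}$$

Let $o$ be the highest node on the path from $x$ to $y$, and let $\sigma$ be its hitting time. The process $e^{-ut}\zeta(u)^{-\rho(Y_t)}$, stopped on $\{o\}\cup\mathcal P$, is a non-negative martingale. Hence

$$\mathbf E_x\big[e^{-u\sigma};\ o\text{ is hit before }\mathcal P\big]\le\zeta(u)^{|x-o|}.$$

Apply the strong Markov property at $\sigma$, first from $x$ and then, using symmetry, from $y$. This reduces (14) to $k_t(o,o)\le e^{ut}$. That bound holds because (10) gives $k_t(o,o)\le e^{-gt}$.

*Paths that visit the periphery.* Let $\nu_{x,p}$ be the law of the first hitting time of $\mathcal P$ from $x$, restricted to hitting at $p$. For $x\notin\mathcal P$ it has density $\kappa k_r(x,p')$. For $x\in\mathcal P$ it is $\mathbf 1_{\{x=p\}}$ times the unit mass at $0$. Splitting paths at their first and last visits to $\mathcal P$ gives

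$$Z_{0,n}(x,y)=k_n(x,y)+\sum_{p,q}\iint_{r+r'\le n}Z_{r,n-r'}(p,q)\,\nu_{x,p}(\mathrm dr)\,\nu_{y,q}(\mathrm dr'). \tag{15}$$

Consider the block $r\in[i,i+1)$, $r'\in[j,j+1)$, and put $U=Z_{i,n-j}(p,q)$. Let $\mathbb E'$ average only over the noise in the time intervals $[i,i+1]$ and $[n-j-1,n-j]$. Extending paths by waiting at $p$ and at $q$ shows that

$$\mathbb E'Z_{r,n-r'}(p,q)\le e^{2\kappa}\,\mathbb E'U.$$

Two paths share at most two time units of the averaged noise, so $\mathbb E'U^2\le e^{2\beta^2}(\mathbb E'U)^2$. Interpolating the first moment between the moments of order $\gamma$ and $2$ then gives $(\mathbb E'U)^\gamma\le e^{2\beta^2}\mathbb E'U^\gamma$.

By Jensen's inequality for $\mathbb E'$, the $\gamma$th moment of this block of (15) is at most

$$C\,\nu_{x,p}\big([i,i+1)\big)^\gamma\,\nu_{y,q}\big([j,j+1)\big)^\gamma\,\mathbb EU^\gamma.$$

Now use (14), the inequality $u<f$, and subadditivity of the $\gamma$th power. We obtain

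$$\mathbb E\,W_n(x,y)^\gamma\le e^{-cn}\varrho^{|x-y|}+C\sum_{i+j\le n}e^{-c(i+j)}\sum_{p,q}\varrho^{|x-p|}\,\mathbb E\big[W_{n-i-j}(p,q)^\gamma\big]\,\varrho^{|q-y|}. \tag{16}$$

The same proof gives (16) with $W^h$ on both sides and $p,q\in\mathcal T_h$.

*Summation.* Combining (13) with the two versions of (16) yields

$$\Sigma\le C\sum_{n\le d^h}s_n,\qquad \sum_{m\le d^h}\sum_x\mathbb E\big[W^h_m(p,x)^\gamma\big](K\sqrt d)^{\rho(x)}\le C\chi_h(\gamma). \tag{17}$$

A path counted in $\widetilde W(x,y)$ makes at least $\max\{|x-y|,\,h-\rho(x)\}$ jumps in one time unit. Its expected weight is at most $e^a$, and the number of jumps is dominated by a Poisson variable of mean $\kappa(d+1)$. The Poisson tail is superexponential, and $\mathbb E\widetilde W^\gamma\le(\mathbb E\widetilde W)^\gamma$. Hence

$$\sum_y\mathbb E\big[\widetilde W(x,y)^\gamma\big]w(y)\le CK^{-h}(K\sqrt d)^{\rho(x)}.$$

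Substituting this and (17) into (12) proves (11). ∎

### Proof of Theorem 3

**Upper bounds.** Chen's theorem [22, Theorem 1] states the following. If $F$ is a convex function of a standard Gaussian vector and has all exponential moments, then $\Phi(v)=v^{-1}\log\mathbb Ee^{vF}$, with $\Phi(0)=\mathbb EF$, is convex on $\mathbb R$. In particular,

$$\tfrac12\operatorname{Var}F=\Phi'(0)\le\Phi(2)-\Phi(1).$$

By the path formula and Hölder's inequality, $\log z_T(0)$ is convex in the noise. Apply the theorem to its conditional expectations given finitely many Gaussian coordinates, and pass to the limit. This gives

$$\operatorname{Var}\log z_T(0)\le\log\mathbb E\,z_T(0)^2-2\log\mathbb E\,z_T(0).$$

Write $\Lambda=\Lambda(a)$, and let $\Pi$ be the projection onto the pairs $(p,p)$. The second moment evolves under $H\otimes1+1\otimes H+\beta^2\Pi$. Denote the top eigenvalue of this operator by $2\Lambda+\delta$, so that $\delta>0$. Then $\overline D_G\le\delta/(2\lambda^2)$.

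By symmetry, the positive eigenvector is constant on the pairs $(p,p)$. With $h_t=e^{t(H-\Lambda)}$, its eigenvalue equation gives

$$1=\beta^2\int_0^\infty e^{-\delta t}\sum_qh_t(p,q)^2\,\mathrm dt. \tag{18}$$

Let $\phi$ be the positive unit eigenvector of $H$, and put $r=\sum_p\phi(p)^2\le1$. The matrix $\tilde h_t=h_t-\phi\phi^{\mathsf T}$ is positive semidefinite and has constant diagonal on $\mathcal P$. Therefore

$$\sum_qh_t(p,q)^2\le r^2/N_p+2\tilde h_t(p,p)+\tilde h_{2t}(p,p).$$

Put $\mathcal G=\int_0^\infty\tilde h_t(p,p)\,\mathrm dt$. Whenever the denominator below is positive, (18) implies

$$\overline D_G\le\frac{Dr^2/N_p}{1-\frac52\beta^2\mathcal G}. \tag{19}$$

To bound $\mathcal G$, use its variational form

$$\mathcal G=\sup_v\frac{\phi(p)^2v(p)^2}{\kappa\sum_{\text{links }xy}\phi(x)\phi(y)\,[v(x)-v(y)]^2},$$

where $v\ne0$ satisfies $\sum_x\phi(x)^2v(x)=0$. Such a $v$ has $v(y)v(p)\le0$ at some node $y$. Let $\phi_j$ be the value of $\phi$ at height $j$. The Cauchy–Schwarz inequality along the path from $p$ to $y$ gives

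$$\mathcal G\le\frac2\kappa\sum_{j=1}^G\frac{\phi_0^2}{\phi_{j-1}\phi_j}.$$

Put $x_j=\phi_{j-1}/\phi_j$. The eigenvalue equation gives $d(x_G-1)=\Lambda/\kappa$ and, for $1\le j<G$,

$$d(x_j-1)=\Lambda/\kappa+1-1/x_{j+1}\le\Lambda/\kappa+x_{j+1}-1.$$

By downward induction, $x_j\le1+a/\kappa$ if $a\ge0$, and $x_j\le1-|\Lambda|/(\kappa d)$ if $\Lambda<0$. Hence

$$\mathcal G\le\frac{2G}{\kappa}e^{2aG/\kappa}\quad(a\ge0),\qquad \mathcal G\le\frac{2d}{|\Lambda|}\quad(\Lambda<0). \tag{20}$$

**Part (a).** On functions of height, the nonzero eigenvalues of $\Delta$ are those of the tridiagonal Toeplitz matrix in [5]:

$$-(d+1)+2\sqrt d\cos\frac{j\pi}{G+1},\qquad 1\le j\le G.$$

The spectral gap of $\kappa\Delta$ on these functions is thus at least $g$. Perturbation theory gives, uniformly in $G$ and for $|v|\le g/4$,

$$\Lambda(v)=vR+O(v^2/\kappa),\qquad r=R+O(1/\kappa).$$

If $\kappa/G\to\infty$, then (19) and (20) yield

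$$\overline D_G\le(1+o(1))DR^2/N_p=(1+o(1))D_{\rm eff}.$$

Conversely, (8) and the Cauchy–Schwarz inequality give $\underline D_G\ge D\ell^2/N_p$. Take $k=\sqrt\kappa$ in (9) and use $f_G\ge bR$. Then $\ell\ge R-O(\kappa^{-1/2})$, which gives the matching lower bound.

**Part (b).** The function $\Lambda(v)$ is convex and increasing, with $\Lambda(0)=0$ and $\Lambda(-\kappa(d-\sqrt d))\le-g$. For small $D$ we have $a\le\lambda I/2<0$. Thus $\Lambda(a)\le-c$, uniformly in $G$ and in small $D$. By (20), the denominator in (19) is at least $1/2$ once $D$ is small enough. Hence $\overline D_G\le2D/N_p$. ∎
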